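# Maximising or Estimating the Nuisance Variance: Worst-Case Coverage of Intervals for a Difference of Two Proportions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elliptically optimal (EO) interval for a difference of two binomial proportions maximises the variance over the nuisance parameter, whereas the Wald, Newcombe, Agresti–Caffo and score intervals estimate it. In the normal limit none of them under-covers. We ask whether maximisation gives any protection under the binomial law itself, as measured by the largest shortfall of coverage on $[\varepsilon,1-\varepsilon]^2$. Estimating the variance tilts the boundary of the acceptance region, so that the boundary passes through rational slopes as the parameters vary. We find the order of the resulting shortfall for every allocation of $n$ observations between two samples of comparable size. For a typical allocation it is $n^{-3/4}$, with a limit law common to the four methods, while the EO shortfall is $O(1/n)$. The least shortfall that these methods can attain is asymptotic to $\varphi(z)\sqrt{\log n}/\{\pi\varepsilon(1-\varepsilon)n\}$, and it is reached by unbalancing the samples by an explicit multiple of $\sqrt{n\log n}$. The EO interval can have no shortfall at all in large samples when $z>\sqrt3$, but not when $z<\sqrt3$.

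## 1 Introduction

An interval for the difference of two proportions has to deal with a variance that the difference does not determine. The usual methods estimate it. Mohammed (2026) instead projects an elliptical extension of Wilson's (1927) score region, and shows that the resulting EO interval replaces the variance by its largest value compatible with the hypothesised difference. That device goes back at least to Peskun (1993). It lengthens the interval, and in return the coverage is at least nominal under the normal approximation.

It is not clear that anything has been gained, since the shorter intervals also have nominal coverage in the normal limit. Moreover, Mohammed's enumeration with 45 observations per sample finds the EO interval below the nominal level at 17% of the grid points. The methods can therefore be separated only by their departures from the normal limit. Our question is whether maximising the variance makes the worst such departure smaller.

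For one proportion, discreteness causes an oscillating error of order $n^{-1/2}$ (Esseen, 1945; Brown, Cai and DasGupta, 2002). Zhou, Tsao and Qin (2004) expanded the distribution of the studentised difference of two proportions and obtained coverage errors $O(n^{-1/2})$. The work closest to ours is that of Decrouez and Hall (2013). For fixed populations, they showed that the oscillation is of smaller order if $n_1/n_2$ tends to an irrational number, or tends slowly to a rational one. Their 2014 paper exploits this by splitting a sample.

Finer results are known for linear statistics. Bobkov (2018) obtained the rate $\sqrt{\log n}/n$ when two Bernoulli sums are combined with a badly approximable weight, and Dolgopyat and Fernando (2023) described errors of this kind through random lattices. Götze and van Zwet (2006) analysed a nonlinear statistic of Student type under one discrete law.

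These results do not determine the worst case over the parameters when the variance is estimated. The boundary of the acceptance region then has a slope that depends on the parameters, so a whole interval of slopes must avoid simple fractions. This gives rates different from those of a linear statistic. In particular, a badly approximable ratio $n_1/n_2$ is now a poor choice, and a nearly balanced one is optimal. The EO boundary has a single slope and escapes the difficulty.

Section 2 describes the two kinds of acceptance region, and Section 3 isolates the effect of the lattice. Section 4 contains the main results, on intervals that estimate the variance. Section 5 treats the EO interval, Section 6 compares the methods, and Section 7 concludes. Proofs are collected in Appendix A.

## 2 Acceptance regions of the EO and plug-in intervals

Let $X_i\sim\mathrm{Bin}(n_i,p_i)$ be independent. Write $\theta=(p_1,p_2)$, $p=p_1-p_2$ and $q_i=1-p_i$, with hats for sample versions, and put
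$$V(\theta)=\frac{p_1q_1}{n_1}+\frac{p_2q_2}{n_2}.$$
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $2\Phi(z)-1=1-\alpha$.

Fix $\varepsilon,\gamma\in(0,\tfrac12)$, and set $K=[\varepsilon,1-\varepsilon]^2$ and $\varpi=\varepsilon(1-\varepsilon)$. A *design* of size $n$ is a pair with $n_1+n_2=n$ and $r=n_1/n\in[\gamma,\tfrac12]$. We write $\rho=n_1/n_2$. If a procedure $M$ has exact coverage $C_M(\theta)$, its *shortfall* is
$$D_M=\sup_{\theta\in K}\{1-\alpha-C_M(\theta)\}.$$
All estimates are for large $n$ and are uniform over designs. Unless stated otherwise, implied constants and the positive constants $A,c$ may depend on $z,\varepsilon,\gamma$ and $M$.

### 2.1 The EO interval

Let $V^*(p)$ be the maximum of $V$ over the points of $[0,1]^2$ with difference $p$. Mohammed (2026) shows that the EO interval covers $p$ exactly when
$$|X_1-\rho X_2-n_1p|\le zn_1\sqrt{V^*(p)}.\tag{1}$$
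Both boundaries of this region have slope $dX_1/dX_2=\rho$.

The limiting coverage is $2\Phi(z\mathcal R)-1$, where $\mathcal R=\sqrt{V^*/V}$ is the variance inflation factor. With $\delta=n_2(p_1-\tfrac12)+n_1(p_2-\tfrac12)$, the same paper gives
$$\mathcal R^2=1+\frac{\delta^2}{nn_1n_2V}\qquad\text{for }|p|\le\frac{n}{2n_2}.\tag{2}$$
Thus $\mathcal R=1$ on the line $\ell=\{\delta=0\}$.

### 2.2 Plug-in intervals

**Definition 1.** A procedure is a *plug-in interval* if its endpoints $L_M\le U_M$ satisfy
$$L_M,\ U_M=\hat p\mp z\sqrt{V(\hat\theta)}+\frac{B(\hat\theta)}n+O(n^{-3/2})$$
uniformly for $\hat\theta$ in each compact subset of $(0,1)^2$. The function $B$ may depend on the design, but must be uniformly bounded and Lipschitz on each such set.

**Property 1.** The Wald interval, the interval of Agresti and Caffo (2000), Method 10 of Newcombe (1998), and the score intervals of Mee (1984) and Miettinen and Nurminen (1985) are plug-in intervals.

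*Proof.* See Appendix A.i.

Near the observations that matter, the two boundaries of a plug-in acceptance region have slopes
$$\beta_\pm(\theta)=\rho\{1\pm z\tau(\theta)\},\qquad \tau=\Big(\frac{\partial}{\partial p_1}+\frac{\partial}{\partial p_2}\Big)\sqrt V=-\frac{\delta}{n_1n_2\sqrt V}.\tag{3}$$
Where (2) applies, it follows that
$$\tau^2=\Big(\frac1{n_1}+\frac1{n_2}\Big)(\mathcal R^2-1).\tag{4}$$
The factor that measures the conservatism of the EO interval therefore also measures the tilt of its competitors.

## 3 The lattice term

Put
$$s_i^2=n_ip_iq_i,\qquad \sigma^2=s_1^2+\rho^2s_2^2=n_1^2V,\qquad \lambda=\frac{s_1s_2}{\sigma}.$$
On $K$ we have $\varpi n/4\le\lambda^2\le n/4$. Let $\psi(x)=\lfloor x\rfloor-x+\tfrac12$ and $e(x)=e^{2\pi ix}$. The effect of the lattice on a half-plane whose boundary passes through $\xi\in\mathbb R^2$ with slope $\beta$ is described by
$$\Psi_\beta(\xi)=\sum_{k\in\mathbb Z}w_k\,\psi\{\xi_1+\beta(k-\xi_2)\},\qquad w_k=\frac1\lambda\varphi\Big(\frac{k-\xi_2}\lambda\Big).$$
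This function is $\mathbb Z^2$-periodic. Integration gives its Fourier series,
$$\sum_{h\ne0}\sum_{a\in\mathbb Z}\frac{g_\beta(h,a)}{2\pi ih}\,e(h\xi_1-a\xi_2),\qquad g_\beta(h,a)=\exp\{-2\pi^2\lambda^2(h\beta-a)^2\}.\tag{5}$$

Let $\mathcal P$ be the set of coprime pairs $(h,a)$ with $1\le h\le\sqrt n$, and define
$$S(\beta)=\sum_{(h,a)\in\mathcal P}\frac{\min\{\frac12,g_\beta(h,a)\}}h .$$
Call a pair *$m$-close* if $|h\beta-a|\le m/\sqrt n$.

**Lemma 1.** Suppose that $\lambda^2\ge\varpi n/4$. The following hold with constants depending only on $\varepsilon$.

(a) For $0<\zeta\le1$, $\ \sup|\Psi_\beta|\le(1+\zeta)S(\beta)+8/(\zeta\sqrt n)$.

(b) For $m\ge1$, at most $1+4m$ pairs of $\mathcal P$ are $m$-close, and at most one of these has $h<\sqrt n/(2m)$. The sum of $g_\beta$ over $\mathcal P$ is $O(1)$, and the pairs that are not $m$-close contribute $O(e^{-cm^2})$ to it.

(c) Take $m=A\sqrt{\log n}$ with $A$ large, and call the exceptional pair in (b), if there is one, *dominant*. The other pairs contribute $O(\sqrt{\log n/n})$ to $S(\beta)$.

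*Proof.* See Appendix A.ii.

The next lemma connects these quantities with coverage. For $t\in[-1,1]^2$ put $\theta_t=\theta+(t_1/n_1,t_2/n_2)$.

**Lemma 2.** Let $M$ be a plug-in interval. Uniformly in $\theta\in K$, with $\sigma,\lambda,\beta_\pm$ evaluated at $\theta$, the following hold.

(a) For each $\zeta>0$,
$$|C_M(\theta)-(1-\alpha)|\le(1+\zeta)\frac{\varphi(z)}\sigma\{S(\beta_+)+S(\beta_-)\}+O_\zeta(1/n).$$

(b) There are points $\xi^\pm$ with $\xi^+-\xi^-=(2z/\sigma)(s_1^2,-\rho s_2^2)$ such that
$$C_M(\theta_t)-(1-\alpha)=\frac{\varphi(z)}\sigma\{\Psi_{\beta_+}(\xi^++t)-\Psi_{\beta_-}(\xi^-+t)\}+E(t),$$
where $\int_{[-1,1]^2}|E(t)|\,dt=O(1/n)$.

*Proof.* See Appendices A.iii and A.iv.

**Remark 1.** Coverage oscillates most where $\beta_+$ or $\beta_-$ is close to a simple fraction $a/h$. Where (4) applies, these places lie along the curves
$$\mathcal R^2=1+\frac{n_1n_2}{nz^2}\Big(\frac a{h\rho}-1\Big)^2 .$$
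The troughs in the coverage of a plug-in interval thus follow the contours of the excess coverage of the EO interval.

## 4 Coverage error of the plug-in intervals

### 4.1 The order of the shortfall

Define the *resonance index* of a design by
$$\mathcal A=\sup_{\theta\in K}\ \sup_{h\ge1,\ a\in\mathbb Z}\ \frac1h\exp\big[-2\pi^2\lambda(\theta)^2\{h\beta_+(\theta)-a\}^2\big].$$
The reflection $\theta\mapsto(1,1)-\theta$ preserves $\lambda$ and $\sigma$ and exchanges $\beta_+$ with $\beta_-$, so either slope may be used.

**Theorem 1.** For every plug-in interval, uniformly over designs,
$$D_M\asymp\frac{\mathcal A}{\sqrt n}\qquad\text{and}\qquad\sqrt{\frac{\log n}n}\lesssim\mathcal A\le1 .$$
In particular, for large $n$ no design makes a plug-in interval valid throughout $K$.

*Proof.* See Appendix A.v.

The balanced design has $\mathcal A=1$, so its shortfall has the largest possible order.

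### 4.2 Typical designs

The slopes $\beta_+(\theta)$ fill an interval of length of order $n^{-1/2}$. The smallest denominator in a random interval of that length has order $n^{1/4}$, and its limit law is governed by a random lattice (Chen and Haynes, 2023; Marklof, 2024). The shortfall leads to a weighted version of that problem.

The quantities $\bar\sigma=\sigma/\sqrt n$ and $\bar\tau=z\rho\tau\sqrt n$ depend only on $(r,\theta)$. Put
$$G_r(s)=\max\{1/\bar\sigma(r,\theta):\theta\in K,\ \bar\tau(r,\theta)=s\},$$
with $G_r(s)=0$ if there is no such $\theta$. This function is even and bounded, is positive on a non-degenerate compact interval, and vanishes elsewhere. Hence, for any lattice $\Lambda\subset\mathbb R^2$,
$$\mathcal Z(r,\Lambda)=\frac{\varphi(z)}2\max_{(u,w)\in\Lambda,\ u>0}\frac{G_r(w/u)}u$$
is attained, finite and positive.

**Theorem 2.** Choose a design of size $n$ uniformly at random. For every plug-in interval, $n^{3/4}D_M$ converges in distribution to $\mathcal Z(r,\Lambda)$, where $r$ is uniform on $[\gamma,\tfrac12]$ and $\Lambda$ is an independent Haar-distributed lattice of covolume one. For any two plug-in intervals, $D_M/D_{M'}\to1$ in probability.

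*Proof.* See Appendices A.vi and A.vii.

The refinements that distinguish the Newcombe and score intervals from the Wald interval therefore leave the leading term unchanged.

### 4.3 The best design

**Theorem 3.** Let $M$ be a plug-in interval, and put $d_n=\dfrac1{2\pi}\sqrt{\dfrac{n\log n}\varpi}$.

(a) Uniformly over designs,
$$D_M\ge\{1-o(1)\}\frac{\varphi(z)}{2\pi\varpi}\sqrt{\frac{\log n}{n_1n_2}} .$$

(b) Suppose that $(n_2-n_1)/d_n\to\nu<\infty$. Then
$$D_M=n^{-(1+\nu^2)/2+o(1)}\quad\text{if }0\le\nu<1,\qquad D_M\sim\nu\,\frac{\varphi(z)}{\pi\varpi}\frac{\sqrt{\log n}}n\quad\text{if }\nu>1 .$$

(c) The minimum over designs of size $n$ satisfies
$$\min D_M\sim\frac{\varphi(z)}{\pi\varepsilon(1-\varepsilon)}\,\frac{\sqrt{\log n}}n .$$

*Proof.* See Appendix A.viii.

The optimum balances two effects. Slopes near $1$ avoid every other simple fraction, but slopes too near $1$ are affected by the fraction $1/1$ itself. Decrouez and Hall (2013) showed that slow convergence to a rational ratio is helpful. Theorem 3 identifies the best speed for worst-case coverage, together with its constant.

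## 5 Coverage error of the EO interval

By (1), only the slope $\rho$ matters here. For $T\ge1$, call a design *$T$-regular* if there are no integers $h,m\ge1$ and $a$ with
$$h\le\frac{\sqrt n}{Tm^3},\qquad|h\rho-a|\le\frac m{\sqrt n}.$$
The following estimate concerns a linear statistic, as do those of Decrouez and Hall (2013) and Bobkov (2018). We record it in the form needed for the comparison.

**Proposition 1.** Every $T$-regular design has $D_{\mathrm{EO}}\le AT/n$. Among designs with $r$ in any fixed non-degenerate interval, the proportion that are not $T$-regular is at most $40/T+o(1)$. For balanced designs, $D_{\mathrm{EO}}\asymp n^{-1/2}$.

*Proof.* See Appendix A.ix.

At order $1/n$ the lattice term competes with the kurtosis of the binomial law. The kurtosis can prevail, and the guarantee obtained under the normal approximation then holds exactly.

**Theorem 4.**

(a) If $z<\sqrt3$, then uniformly over designs
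$$D_{\mathrm{EO}}\ge\frac{\varphi(z)(3z-z^3)-o(1)}{6n}.$$

(b) If $z>\sqrt3$, there is a constant $A$, depending only on $z$ and $\varepsilon$, with the following property for every sufficiently small $\gamma$. Among designs with $\gamma\le r\le2\gamma$, the proportion for which
$$C_{\mathrm{EO}}(\theta)>1-\alpha\quad\text{for all }\theta\in K$$
is at least $1-A\sqrt\gamma-o(1)$ as $n\to\infty$.

*Proof.* See Appendix A.x.

The threshold $z=\sqrt3$ corresponds to a confidence level of about 91.7%. Thus (a) applies to 90% intervals, and (b) to 95% and 99% intervals. We do not settle the boundary case.

## 6 Comparison and Discussion

### 6.1 The two methods side by side

The separation between the methods occurs for an explicit family of designs.

**Corollary 1.** Let $\gamma\le\tfrac13$, and let $n_1,n_2$ be consecutive Fibonacci numbers. Then $D_{\mathrm{EO}}\le A/n$, whereas $D_M\asymp n^{-3/4}$ for every plug-in interval.

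*Proof.* See Appendix A.xi.

**Table 1.** Shortfall on $K$. The entries for a random design hold in probability.

| Design | Plug-in intervals | EO interval |
|---|---|---|
| Balanced | order $n^{-1/2}$ | order $n^{-1/2}$ |
| Random or Fibonacci | order $n^{-3/4}$ | at most order $1/n$ |
| Best, $z<\sqrt3$ | order $\sqrt{\log n}/n$ | order $1/n$ |
| Best, $z>\sqrt3$ and $\gamma$ small | order $\sqrt{\log n}/n$ | none |

The enumerations of Mohammed (2026) use balanced designs, for which the two orders coincide.

### 6.2 Limits of the comparison

The results are asymptotic. At small sample sizes the smooth terms of order $1/n$, which do differ between plug-in methods, may be the larger ones. We make no claim near the edges of the unit square.

The EO interval also retains its excess coverage away from $\ell$, so a smaller shortfall does not make it uniformly more accurate. Finally, Definition 1 excludes continuity-corrected intervals. By Theorem 1, it also excludes every exactly valid procedure.

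## 7 Conclusions

Maximising the nuisance variance gives protection that the normal approximation does not show. It keeps the slope of the acceptance region fixed, which reduces the worst shortfall for a typical design from order $n^{-3/4}$ to at most order $1/n$. At the 95% level, suitable designs remove the shortfall altogether.

No large design does the same for a plug-in interval. The best that can be done is nevertheless inexpensive: an imbalance slightly above $d_n$ changes the variance by a factor $1+o(1)$ and reduces the shortfall from order $n^{-1/2}$ to order $\sqrt{\log n}/n$.

## Appendix A Proofs

For an integer pair $v=(h,a)$ we write $\langle v,\xi\rangle=h\xi_1-a\xi_2$. The distance from $x$ to the nearest integer is $\|x\|$.

### A.i Proof of Property 1

For the Wald interval, $B=0$. The Agresti–Caffo adjustment changes the estimated variance by $O(n^{-2})$ and the centre by $(1-2\hat p_1)/n_1-(1-2\hat p_2)/n_2+O(n^{-2})$.

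Wilson's limits for $p_i$ are $\hat p_i+c_i\mp zf_i+O(n^{-3/2})$, where $c_i=z^2(\frac12-\hat p_i)/n_i$ and $f_i^2=\hat p_i\hat q_i/n_i$. Newcombe's square-and-add rule therefore gives
$$\hat p\mp z\sqrt{V(\hat\theta)}+\frac{f_1c_1-f_2c_2}{\sqrt{V(\hat\theta)}}+O(n^{-3/2}).$$

Mee's interval solves $(\hat p-p)^2\le z^2V(\tilde\theta(p))$, where $\tilde\theta(p)$ is the constrained maximum-likelihood estimate. All solutions are within $O(n^{-1/2})$ of $\hat p$. There the implicit function theorem gives
$$nV(\tilde\theta(p))=nV(\hat\theta)+W\,(p-\hat p)+O(1/n),$$
with $W$ smooth in $(\hat\theta,r)$. Hence $B=z^2W/2$. The factor $n/(n-1)$ of Miettinen and Nurminen changes the endpoints by $O(n^{-3/2})$. ∎

### A.ii Proof of Lemma 1

(a) We use Esseen's smoothing argument. Fix $\xi_2$ and let $f(x)=\Psi_\beta(x,\xi_2)$. Since $\sum w_k\le2$, the function $f(x)+2x$ is non-decreasing.

Let $F$ be the Fejér probability density on $\mathbb R$ with Fourier transform $(1-|h|/\sqrt n)_+$, and put $d=1/(\zeta\sqrt n)$. The mass of $F$ outside $[-d,d]$ is at most $2\zeta/\pi^2\le\zeta/4$. Comparing $f(x)$ with $(f*F)(x\pm d)$ gives
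$$\sup|f|\le\sup|f*F|+4d+\tfrac\zeta2\sup|f| .$$
It remains to show that $|f*F|\le S(\beta)$.

By Poisson summation, $f*F$ is the series (5) with the multiplier $(1-|h|/\sqrt n)_+$ inserted. The multiples of $v=(h,a)\in\mathcal P$ contribute
$$\frac1h\sum_{j\ge1}\Big(1-\frac{jh}{\sqrt n}\Big)_+g^{j^2}\,\frac{\sin2\pi j\langle v,\xi\rangle}{\pi j},\qquad g=g_\beta(h,a).$$
The sum is a value of $\psi$ convolved with a probability measure, so its modulus is at most $\frac12$. If $g\le\frac12$, its modulus is also at most $\pi^{-1}\sum_{j\ge1} g^j\le g$.

(b) The $m$-close pairs lie in a parallelogram of area $2m$ whose boundary contains the origin. Order them by direction. Consecutive pairs form with the origin non-overlapping triangles of area at least $\frac12$, so there are at most $1+4m$ pairs. Two distinct $m$-close pairs satisfy
$$1\le|ha'-h'a|\le(h+h')m/\sqrt n,$$
which proves the uniqueness. Finally, a pair that is not $m$-close has $g_\beta\le\exp(-\pi^2\varpi m^2/2)$. Summing over unit ranges of $\sqrt n|h\beta-a|$ gives the last two bounds.

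(c) The other $m$-close pairs have $1/h\le2m/\sqrt n$ and total weight $O(1)$. The rest contribute $O(e^{-cm^2})=O(n^{-1/2})$. ∎

### A.iii An expansion for half-planes

Let $H_j$ denote the Hermite polynomials, so that $H_3(u)=u^3-3u$, and put $\psi_2=\psi^2/2-1/24$. Both $\psi$ and $\psi_2$ are periodic with mean zero.

**Lemma 3.** Let $\theta$ and $\beta$ range over compact subsets of $(0,1)^2$ and $(0,\infty)$. Let $Y=X_1-\beta X_2$ have standard deviation $\sigma_\beta$ and standardised cumulants $\kappa_3,\kappa_4$. For $x=\mathbb EY+u\sigma_\beta$, put
$$\xi=\Big(n_1p_1+\frac{us_1^2}{\sigma_\beta},\ n_2p_2-\frac{u\beta s_2^2}{\sigma_\beta}\Big),$$
and use $\lambda=s_1s_2/\sigma_\beta$ in the definitions of $\Psi_\beta$ and $w_k$. Then, uniformly in $u$,
$$\mathbb P(Y\le x)=\Phi(u)-\varphi(u)\Big\{\frac{\kappa_3}6H_2(u)+\frac{\kappa_4}{24}H_3(u)+\frac{\kappa_3^2}{72}H_5(u)\Big\}+\frac{\varphi(u)}{\sigma_\beta}\Psi_\beta(\xi)+\frac\Upsilon n+O(n^{-3/2}).\tag{6}$$
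Here
$$\Upsilon=\varphi(u)\sum_kw_k\{Q_1\,\psi(x+\beta k)+Q_2\,\psi_2(x+\beta k)\}=O(1),$$
where $Q_1,Q_2$ are polynomials in $u$ and $(k-\xi_2)/\lambda$ with coefficients smooth in $(\theta,r,\beta)$. If $\sqrt n\,\|h\beta\|\to\infty$ for each fixed $h\ge1$, then $\Upsilon\to0$ uniformly.

*Proof.* By Stirling's formula, the probabilities of $X_i$ agree with the values of its Edgeworth density $f_i$, taken through relative order $1/n$, up to $O(n^{-3/2})$ in $\ell^1$. Euler–Maclaurin summation then gives Esseen's expansion
$$\mathbb P(X_1\le y)=\int_{-\infty}^yf_1+\psi(y)f_1(y)+\psi_2(y)f_1'(y)+O(n^{-3/2}).$$
Put $y=x+\beta k$, multiply by $f_2(k)$, and sum over $k$.

In the first term, replacing the sum by an integral costs $O(n^{-3/2})$, again by Euler–Maclaurin. Multiplying the Fourier transforms of the two Edgeworth densities gives the smooth part of (6) to the same accuracy.

In the other terms, use the identity
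$$\frac1{s_1s_2}\varphi\Big(\frac{x+\beta k-n_1p_1}{s_1}\Big)\varphi\Big(\frac{k-n_2p_2}{s_2}\Big)=\frac{\varphi(u)}{\sigma_\beta}w_k .$$
The leading part of $\psi f_1f_2$ gives the term in $\Psi_\beta$. Its two skewness corrections and the leading part of $\psi_2f_1'f_2$ give $\Upsilon/n$. The remaining terms sum to $O(n^{-3/2})$.

For the last assertion, Poisson summation gives
$$\sum_kw_k\,Q\big((k-\xi_2)/\lambda\big)\,e(h\beta k)\to0$$
for every polynomial $Q$ and fixed $h\ne0$. Approximate $\psi$ and $\psi_2$ by trigonometric polynomials of mean zero, with errors bounded by non-negative trigonometric polynomials of arbitrarily small mean. Bounding $|Q_j|$ by $1+Q_j^2$ in the error terms completes the proof. ∎

### A.iv Proof of Lemma 2

*Linearisation.* Put $y_i=X_i-n_ip_i$ and $\sigma_i=n_i^{-1}\partial\sigma/\partial p_i=O(n^{-1/2})$. Then $\beta_\pm=\rho\pm z(\sigma_2+\rho\sigma_1)$. By Hoeffding's inequality we may assume $|y|\le\sqrt n\log n$, at a cost $O(n^{-2})$. Taylor's formula gives
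$$n_1(L_M-p)=(1-z\sigma_1)y_1-(\rho+z\sigma_2)y_2-z\sigma+rB(\theta)+O\{n^{-1/2}(1+|y|^2/n)\},$$
and the same holds for $U_M$ with $-z$ in place of $z$.

Set $\omega=z^2\sigma\sigma_1-rB(\theta)=O(1)$ and
$$d_\pm=(y_1-t_1)-\beta_\pm(y_2-t_2)\mp z\sigma-\omega .$$
If $p_t$ is the difference at $\theta_t$, then $n_1(L_M-p_t)=(1-z\sigma_1)d_+$ and $n_1(U_M-p_t)=(1+z\sigma_1)d_-$, up to errors of the same order as above. Now $y_1^2\lesssim d_\pm^2+y_2^2+n$ and $n^{-3/2}d_\pm^2=o(|d_\pm|)$. Hence $L_M-p_t$ has the sign of $d_+$, and $U_M-p_t$ that of $d_-$, unless the corresponding $d_\pm$ satisfies
$$|d_\pm|\le An^{-1/2}(1+y_2^2/n).\tag{7}$$
Recall that $C_M(\theta_t)=\mathbb P(L_M\le p_t)-\mathbb P(U_M<p_t)$.

*The straight boundaries.* The line $d_\pm=0$ passes through $\xi^\pm+t$, where
$$\xi^\pm=\Big(n_1p_1+\omega-\frac{z^2\tau\rho^2s_2^2}\sigma\pm\frac{zs_1^2}\sigma,\ \ n_2p_2\mp\frac{z\rho s_2^2}\sigma\Big).$$
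Apply Lemma 3 at $\theta_t$. We have $\sigma_{\beta_\pm}=\sigma\pm\sigma'+O(n^{-1/2})$, with $\sigma'=z\tau\rho^2s_2^2/\sigma=O(1)$. The standardised thresholds are therefore
$$u_\pm=\pm z+(\omega-z\sigma')/\sigma+O(1/n).$$
The common shift and the skewness terms cancel between the two boundaries, up to $O(1/n)$.

The centre and width of the weights in Lemma 3 differ by $O(1)$ from $\xi_2^\pm+t_2$ and $\lambda(\theta)$. Replacing them changes the weights by $O(n^{-1/2})$ in $\ell^1$. Thus
$$\mathbb P(d_+\le0)-\mathbb P(d_-\le0)=1-\alpha+\frac{\varphi(z)}\sigma\{\Psi_{\beta_+}(\xi^++t)-\Psi_{\beta_-}(\xi^-+t)\}+O(1/n).\tag{8}$$

*The outcomes in (7).* Fix a sign. Let $E_m$ be the probability that (7) holds with $m-1\le y_2^2/n<m$, and put $\epsilon_m=2Am/\sqrt n$. In the range considered,
$$\mathbb P(X_1=j)\lesssim n^{-1/2},\qquad\mathbb P(X_2=k)\lesssim n^{-1/2}e^{-2y_2^2/n}\lesssim w_k'\,e^{-y_2^2/n},$$
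where $w_k'=n^{-1/2}\varphi(y_2/\sqrt n)$. Hence $E_m\lesssim n^{-1/2}e^{-m}\sum_kw'_kN_k$, where $N_k$ counts the integers within $\epsilon_m$ of the point $x_k$ at which the line meets the row $X_2=k$.

The mean of $N_k$ over a unit range of $t_1$ is $2\epsilon_m$. So $\sum_mE_m$ has integral $O(1/n)$, and (b) follows from (8).

For (a), take $t=0$ and note that
$$N_k\le\psi(x_k+2\epsilon_m)-\psi(x_k-2\epsilon_m)+4\epsilon_m .$$
Apply Lemma 1(a) with width $\sqrt n$. Since $S$ decreases as the width increases,
$$E_m\lesssim n^{-1/2}e^{-m}\{S(\beta_\pm)+m/\sqrt n\}.$$
Choose $m_0=m_0(\zeta)$ so that
$$\sum_{m>m_0}E_m\le\frac{\zeta\varphi(z)}{2\sigma}S(\beta_\pm)+O(1/n).$$
Apart from these outcomes, the true boundary lies between the lines obtained by shifting $d_\pm=0$ by $2\epsilon_{m_0}$ in either direction. The shifts change $u_\pm$ by $O_\zeta(1/n)$. The calculation leading to (8), and Lemma 1(a) with $\zeta/2$, now give (a). ∎

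### A.v Proof of Theorem 1

Let $J=\beta_+(K)=\beta_-(K)$. By (3), this is an interval centred at $\rho$ with $|J|\asymp n^{-1/2}$.

Suppose that $J$ contains no fraction with denominator at most $Q$. It then lies between consecutive Farey fractions of order $Q$. Their denominators $b\le b'$ satisfy $b+b'>Q$, and their distance is $1/(bb')$. Hence there is a reduced fraction $a_0/b\notin J$ with
$$b\le\frac2{Q|J|},\qquad|b\beta-a_0|\le\frac2Q\quad(\beta\in J).\tag{9}$$

*The size of $\mathcal A$.* Take $Q=\lceil10\sqrt{n/\log n}\rceil$. If $J$ contains a fraction with denominator at most $Q$, then $\mathcal A\ge1/Q$. Otherwise (9) and $\lambda^2\le n/4$ give $b\lesssim\sqrt{\log n}$ and $g_\beta(b,a_0)\ge n^{-1/5}$. In both cases $\mathcal A\gtrsim\sqrt{\log n/n}$.

*Upper bound.* Lemma 1(c) now gives $S(\beta_\pm)\lesssim\mathcal A$. Apply Lemma 2(a).

*Lower bound.* For $\theta\in K$, choose a unit square $\mathcal Q\subset[-1,1]^2$ such that $\theta_t\in K$ for $t\in\mathcal Q$. Put $f(t)=C_M(\theta_t)-(1-\alpha)$. On $\mathcal Q$ the function $f+D_M$ is non-negative, and by Lemma 2(b) its mean is $D_M+O(1/n)$. This mean bounds all its Fourier coefficients. By (5), for $v=(h,a)$ with $h\ge1$,
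$$D_M\ge\frac{\varphi(z)}{2\pi h\sigma}\,\big|g_{\beta_+}(v)\,e(\Theta)-g_{\beta_-}(v)\big|-O(1/n),\tag{10}$$
where
$$\Theta=\langle v,\xi^+-\xi^-\rangle=2z\{h\sigma+(a-h\rho)\rho s_2^2/\sigma\}.$$
We must prevent cancellation between the two boundaries.

Choose $\theta$ and $v$ with $g_{\beta_+}(v)/h\ge\mathcal A/2$. Put $\mu=h/\sqrt n$ and $y=\lambda|h\beta_+-a|$. The lower bound on $\mathcal A$ gives $\mu\to0$ and $2\pi^2y^2\le\log(1/\mu)$, and hence $a/h-\rho\to0$.

Keep $p_2$ fixed, and let $p_1$ vary within $[\varepsilon,1-\varepsilon]$ over an interval that contains its initial value and has length $\Delta=A(h\sqrt n)^{-1/2}$. Then $y$ changes by $O(h\Delta+y\Delta)$. So $y^2$ changes by $O_A(y\sqrt\mu+\mu+y^2\Delta)=O_A(1)$, and $g_{\beta_+}(v)$ stays within a constant factor of its initial value.

Meanwhile $s_1^2$ varies by at least $n_1\Delta^2/4$, so $\sigma$ varies by at least $cA^2/h$. Since $d\Theta/d\sigma\ge zh$, for large fixed $A$ there is a point at which $\Theta\in\frac12+\mathbb Z$. There (10) gives $D_M\ge c\mathcal A/\sqrt n-O(1/n)$. The last term is negligible because $\mathcal A\sqrt n\to\infty$. ∎

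### A.vi The depth of a trough

**Lemma 4.** Consider a sequence of designs and points $\theta\in K$. Suppose that the integer pair $v_+=(h_+,a_+)$ satisfies
$$1\le h_+=o(\sqrt n),\qquad h_+\beta_+-a_+=o(n^{-1/2}),\qquad|h_+\beta_--a_+|\ge n^{-1/3}.$$
Then $D_M\ge\{1-o(1)\}\varphi(z)/(2\sigma h_+)$. If a pair $v_-$ also satisfies these conditions with the signs exchanged, then
$$D_M\ge\{1-o(1)\}\frac{\varphi(z)}{2\sigma}\Big(\frac1{h_+}+\frac1{h_-}\Big).$$

*Proof.* Fix $\zeta>0$. Choose non-negative trigonometric polynomials $P_\pm$ of mean one with $\int_0^1P_+\psi\le-\frac12+\zeta$ and $\int_0^1P_-\psi\ge\frac12-\zeta$. For the first assertion take $P_-=1$ instead. Put
$$W(t)=P_+(\langle v_+,\xi^++t\rangle)\,P_-(\langle v_-,\xi^-+t\rangle).$$
Its frequencies are $jv_++j'v_-$, with $j,j'$ bounded. At such a frequency, $g_{\beta_+}$ tends to one if $j'=0$ and is $O(e^{-cn^{1/3}})$ otherwise. The corresponding statement holds for $g_{\beta_-}$. In particular, only $j=j'=0$ gives the zero frequency, so $W$ has mean one. By (5),
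$$\int_{\mathcal Q}W(t)\Psi_{\beta_\pm}(\xi^\pm+t)\,dt=\frac1{h_\pm}\Big\{\int_0^1P_\pm\psi+o(1)\Big\}.$$
When $P_-=1$, the integral with the lower sign is exponentially small.

With $f$ and $\mathcal Q$ as in Appendix A.v, we have $D_M\ge-\int_{\mathcal Q}Wf$. Apply Lemma 2(b), whose error is negligible because $h_\pm=o(\sqrt n)$, and let $\zeta\to0$. ∎

### A.vii Proof of Theorem 2

Attach to each design the lattice
$$\Lambda_n=\{(hn^{-1/4},\ (a-h\rho)n^{1/4}):(h,a)\in\mathbb Z^2\}.$$
We use the equidistribution of expanding horocycles (Marklof and Strömbergsson, 2010, Section 5): if $\rho$ has a fixed absolutely continuous law, then $(\rho,\Lambda_n)$ converges in distribution to $(\rho,\Lambda)$, with $\Lambda$ Haar-distributed and independent of $\rho$. Rounding $r$ to a multiple of $1/n$ shears $\Lambda_n$ by $O(n^{-1/2})$, so the same limit holds for a random design. By Skorokhod's theorem we may assume that $(r_n,\Lambda_n)\to(r,\Lambda)$ almost surely.

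Almost surely, the slopes $w/u$ of the vectors of $\Lambda$ with $u>0$ have two properties. First, no two of them, equal or distinct, sum to zero. Second, $(r,s)\mapsto G_r(s)$ is continuous at each $(r,w/u)$, because this function is semialgebraic and hence continuous outside a null set. We show that these properties imply $n^{3/4}D_M\to\mathcal Z(r,\Lambda)$. Since the limit does not involve $M$, both assertions follow.

*Upper bound.* Choose $\theta_n$ attaining $D_M$ to within $1/n$, and pass to a subsequence along which $\theta_n\to\theta$. By Lemmas 1(c) and 2(a), $n^{3/4}D_M$ is at most $o(1)$ plus $1+\zeta$ times the sum of $\varphi(z)/(2\bar\sigma u_n)$ over the dominant pairs of $\beta_+$ and $\beta_-$. Here $(u_n,w_n)\in\Lambda_n$ is the vector of the pair, and closeness gives
$$w_n=\pm u_n\bar\tau(r_n,\theta_n)+o(1).$$
Along a further subsequence, each contribution either tends to zero or comes from vectors converging to a non-zero $(u,w)\in\Lambda$. In the latter case $u>0$ and $w/u=\pm\bar\tau(r,\theta)$. By the first property this happens for at most one sign. As $G_r$ is even, $\limsup n^{3/4}D_M\le(1+\zeta)\mathcal Z$ for every $\zeta>0$.

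*Lower bound.* Let $(u,w)$ attain $\mathcal Z$, and let $(u_n,w_n)\in\Lambda_n$ converge to it, with integer coordinates $(h,a)$. By the second property, $G_{r_n}(w_n/u_n)\to G_r(w/u)>0$. At a point attaining $G_{r_n}(w_n/u_n)$ we have $\beta_+=a/h$. Moreover $|h\beta_--a|=2|w_n|n^{-1/4}$, and $w\ne0$ by the first property. Lemma 4 gives $\liminf n^{3/4}D_M\ge\mathcal Z$. ∎

### A.viii Proof of Theorem 3

Let $\sigma_0$ and $\lambda_0$ be the values at $(\varepsilon,\varepsilon)$. These are the minima over $K$, and $\sigma_0\lambda_0=\varpi\sqrt{n_1n_2}$.

*Simultaneous troughs.* Suppose that $a_0/b$ is reduced, $b=O(\sqrt{\log n})$, and $|b\beta-a_0|\asymp\sqrt{\log n/n}$ throughout $J$. Put $\eta_0=|b\rho-a_0|$. We claim that
$$D_M\ge\{1-o(1)\}\,\varphi(z)\eta_0/\sigma_0 .\tag{11}$$

The sign $\varsigma$ of $b\beta-a_0$ is constant on $J$, so $\eta_\pm=|b\beta_\pm-a_0|$ satisfy $\eta_++\eta_-=2\eta_0$. Choose integers with $ba^*-a_0h^*=\varsigma$. For $(h,a)=(h^*+jb,\ a^*+ja_0)$, direct calculation gives
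$$|h\beta_\pm-a|=\eta_\pm|j-N_\pm|,\qquad N_\pm=(1/\eta_\pm-h^*)/b .\tag{12}$$
We seek a point at which both $N_+$ and $N_-$ are nearly integers.

Let $\theta=(q,q)$ with $q\in[\varepsilon,\varepsilon+\zeta]$ and $\varepsilon+\zeta<\frac12$. There
$$\tau=\frac{1-2q}{2\sqrt{q(1-q)}}\sqrt{\frac n{n_1n_2}}$$
is positive and strictly decreasing. Hence $N_+$ traverses an interval of length $\asymp_\zeta\sqrt n/\log n$, on which
$$\frac{d^2N_-}{dN_+^2}=\frac{4b\eta_0\eta_+^3}{\eta_-^3}\asymp b\eta_0=n^{-1/2+o(1)} .$$

We use two classical estimates (Kuipers and Niederreiter, 1974, Chapters 1 and 2). Van der Corput's bound states that $|\sum_j e(f(j))|\lesssim N\mu^{1/2}+\mu^{-1/2}$ if $f''\asymp\mu$ on an interval of length $N\ge1$. The Erdős–Turán inequality bounds the discrepancy of $N$ points $x_j$ modulo one by a constant times
$$\frac1H+\sum_{k\le H}\frac1{kN}\Big|\sum_je(kx_j)\Big| .$$
Take $H=\lceil\log^2n\rceil$. The values of $N_-$ at integer values of $N_+$ then have discrepancy $O(\log^{-2}n)$. So there is a point with $N_+\in\mathbb Z$ and $\|N_-\|\le1/\log n$.

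At that point, (12) supplies pairs with $h_\pm\sim1/\eta_\pm$ and $h_\pm\beta_\pm-a_\pm=o(n^{-1/2})$. Since $\beta_+-\beta_-\asymp n^{-1/2}$, we also have $|h_\pm\beta_\mp-a_\pm|\asymp(\log n)^{-1/2}$. Lemma 4 gives $D_M\ge\{1-o(1)\}\varphi(z)\eta_0/\sigma$. Letting $\zeta\to0$ proves (11).

*Part (a).* It suffices to consider sequences with $D_M=O(\sqrt{\log n}/n)$. For these, Theorem 1 gives $\mathcal A\asymp\sqrt{\log n/n}$. The interval $J$ contains no fraction with denominator at most $Q=\lfloor1/(2\mathcal A)\rfloor$. So (9) yields $a_0/b$ with $b=O(\sqrt{\log n})$ and $\eta_\pm=O(\sqrt{\log n/n})$.

The inequality $g_{\beta_\pm}(b,a_0)\le b\mathcal A=n^{-1/2+o(1)}$ gives
$$\eta_\pm\ge\{1-o(1)\}\frac{\sqrt{\log n}}{2\pi\lambda}$$
throughout $K$. Thus (11) applies. Averaging the two inequalities at $(\varepsilon,\varepsilon)$ gives $\eta_0\ge\{1-o(1)\}\sqrt{\log n}/(2\pi\lambda_0)$, and (a) follows.

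*Part (b).* Here $\lambda_0^2\sim\varpi n/4$ and $\sigma_0^2\sim\varpi n$. Uniformly on $J$,
$$\eta:=1-\beta=\frac{\nu+o(1)}{\pi\sqrt\varpi}\sqrt{\frac{\log n}n}.$$
Hence $\sup_Kg_{\beta_\pm}(1,1)=n^{-\nu^2/2+o(1)}$. With Theorem 1 this settles $\nu=0$, so let $\nu>0$.

Every other pair in $\mathcal P$ has $a\ne h$, and $h\beta-a=(h-a)-h\eta$. Those with $|h\beta-a|>1/\log n$ have negligible total weight by Lemma 1(b). The rest have $1/h\le\{1+o(1)\}\eta$.

Apply Lemma 1(b) with $m=(\log n)^{1/4}$. The exceptional pair contributes at most $\{\frac12+o(1)\}\eta$ to $S(\beta)$. The other $m$-close pairs contribute $O(m/\sqrt n)$, and the remaining ones $O(\eta e^{-cm^2})$. Therefore
$$S(\beta)\le g_\beta(1,1)+\{\tfrac12+o(1)\}\eta .$$

If $\nu<1$, these estimates give $\mathcal A=n^{-\nu^2/2+o(1)}$, and Theorem 1 applies. If $\nu>1$, then $g_\beta(1,1)=o(\eta)$, and Lemma 2(a) gives $D_M\le\{1+o(1)\}\varphi(z)(1-\rho)/\sigma_0$. Inequality (11) with $a_0=b=1$ is the matching lower bound.

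*Part (c).* Use $n_1n_2\le n^2/4$ in (a), and let $\nu\downarrow1$ in (b). ∎

### A.ix Proof of Proposition 1

Apply Lemma 3 to (1), with $\beta=\rho$ and thresholds $\pm u$, where $u=z\mathcal R\ge z$. At the lower threshold take a left limit. This gives
$$C_{\mathrm{EO}}=2\Phi(u)-1+\Gamma+\frac{\varphi(u)}\sigma(\Psi^+-\Psi^-)+\frac{\Upsilon^+-\Upsilon^-}n+O(n^{-3/2}),\tag{13}$$
where the superscripts refer to the two thresholds and
$$\Gamma=-\varphi(u)\Big\{\frac{\kappa_4}{12}H_3(u)+\frac{\kappa_3^2}{36}H_5(u)\Big\}=O(1/n).$$

For a $T$-regular design, Lemma 1 gives
$$\sup|\Psi_\rho|\lesssim\frac1{\sqrt n}+\sum_{m\ge1}(1+4m)\frac{Tm^3}{\sqrt n}e^{-c(m-1)^2}\lesssim\frac T{\sqrt n},\tag{14}$$
with constants depending only on $\varepsilon$. The first assertion follows from (13).

Now let $r$ range over an interval $I$. Fix $h,m$ with $h\le\sqrt n/(Tm^3)$, and put $x=m/\sqrt n$. Increasing $n_1$ by one increases $h\rho$ by between $h/n$ and $4h/n$. So $h\rho$ comes within $x$ of at most $4h|I|+3$ integers, each for at most $2xn/h+1\le3xn/h$ values of $n_1$. There are at least $n|I|/2$ designs, so the proportion with $\|h\rho\|\le x$ is at most $24x+18x/(h|I|)$. Summing over $h$ and over $m\le n^{1/6}$ gives
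$$4\pi^2/T+O(n^{-1/6}\log n)\le40/T+o(1).$$

For a balanced design, (13) gives $D_{\mathrm{EO}}\lesssim n^{-1/2}$. On $\ell$ it reads
$$C_{\mathrm{EO}}=1-\alpha+\frac{\varphi(z)}{\sigma}(N-2z\sigma)+O(1/n),$$
where $N$ counts the integers within $z\sigma$ of $n_1p$. Choose an interior point of $\ell\cap K$ with $2z\sigma\in\frac12+\mathbb Z$. Moving $p$ by $O(1/n)$ makes $N-2z\sigma=-\frac12+o(1)$, which gives the lower bound. ∎

### A.x Proof of Theorem 4

The cumulants in (13) are
$$\kappa_3=\frac{p_1q_1(1-2p_1)-\rho^2p_2q_2(1-2p_2)}{\sqrt{n_1}\,(p_1q_1+\rho p_2q_2)^{3/2}},\qquad\kappa_4=\frac{p_1q_1(1-6p_1q_1)+\rho^3p_2q_2(1-6p_2q_2)}{n_1(p_1q_1+\rho p_2q_2)^2}.$$

(a) Parametrise $\ell$ by $\theta=(\frac12+rp,\ \frac12-(1-r)p)$. On this line $u=z$. At $p=0$ we have $\kappa_3=0$ and $n\kappa_4=-2(1-\rho+\rho^2)/\rho\le-2$, so
$$n\Gamma\le-\varphi(z)(3z-z^3)/6 .$$
For $|p|\le\zeta$ the same bound holds with an error $O(\zeta)$.

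Average (13) against a fixed smooth probability density supported on $|p|\le\zeta$. The oscillating terms become sums over $k$ of integrals
$$\int a_k(p)\,\tilde\psi\{x_\pm(p)+\rho k\}\,dp,\qquad x_\pm=n_1p\pm z\sigma,\qquad\tilde\psi\in\{\psi,\psi_2\}.$$
Here $x_\pm'\asymp n$, and the next two derivatives of $x_\pm$ are $O(\sqrt n)$. The amplitudes are Gaussian weights times polynomials, with
$$\sum_k\int|a_k^{(j)}|\lesssim_\zeta n^{(j-1)/2}\qquad(j=0,1,2).$$
Since $\tilde\psi$ has bounded periodic antiderivatives of every order, two integrations by parts bound the sums by $O_\zeta(n^{-3/2})$. The supremum defining $D_{\mathrm{EO}}$ is at least the average, and letting $\zeta\to0$ proves (a).

(b) Consider $T$-regular designs with $\gamma\le r\le2\gamma$, where $T$ and $\gamma$ are fixed. Regularity implies $\sqrt n\|h\rho\|\to\infty$ for each $h$, so $\Upsilon^\pm\to0$. Since $\sigma^2\ge\varpi n_1$, (13) and (14) give, uniformly on $K$,
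$$C_{\mathrm{EO}}-(1-\alpha)\ge2\{\Phi(z\mathcal R)-\Phi(z)\}+\Gamma-\frac{A_1T\sqrt\gamma}{n_1}-o(1/n),\tag{15}$$
where $A_1$ depends only on $\varepsilon$.

Suppose that $C_{\mathrm{EO}}(\theta)\le1-\alpha$ along a sequence of such designs and points of $K$. Then (15) forces $\mathcal R\to1$. The point $\theta-(2\varepsilon\delta/n)(1,1)$ lies in the unit square and has the same difference as $\theta$. Evaluating $V$ there gives
$$V^*-V\ge\frac{4\varpi\delta^2}{nn_1n_2}.$$
Hence $\delta/n\to0$, and so $|p_1-\frac12|\le\rho/2+o(1)$. It follows that $n_1\kappa_4=-2+O(\gamma)$ and $n_1\kappa_3^2=O(\gamma^2)$, with absolute constants.

As $H_3(z)>0$, for small $\gamma$ and large $n$ we obtain $n_1\Gamma\ge\varphi(z)H_3(z)/12$. This contradicts (15) if
$$T=\frac{\varphi(z)H_3(z)}{24A_1\sqrt\gamma},$$
which is at least one for small $\gamma$. All large $T$-regular designs in the range therefore have coverage above $1-\alpha$ throughout $K$. Proposition 1 bounds the proportion of the others by $40/T+o(1)$. ∎

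### A.xi Proof of Corollary 1

The partial quotients of $\rho$ are bounded, so $h\|h\rho\|\ge c$ for $1\le h<n_2$. The design is therefore $T$-regular for any $T>\max(1,1/c)$, and Proposition 1 applies.

If $h\le\sqrt n$ and $g_{\beta_+}(h,a)\ge1/n$, then
$$c/h\le|h\rho-a|\lesssim h/\sqrt n+\sqrt{\log n/n}.$$
So $h\gtrsim n^{1/4}$, and $\mathcal A\lesssim n^{-1/4}$.

Conversely, take $Q=\lceil An^{1/4}\rceil$. If $J$ contained no fraction with denominator at most $Q$, then (9) would give $b\|b\rho\|\lesssim A^{-2}$, which is impossible for large $A$. Thus $\mathcal A\asymp n^{-1/4}$, and Theorem 1 completes the proof. ∎
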